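# Minimax estimation of Functional Principal Components from staggered, nearly regular grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax rates for functional principal components are known when all curves share one grid and when the sampling times are independent. Many studies fit neither scheme, because each subject is seen at nearly regular intervals from its own starting date. We consider $n$ noisy curves, each observed on its own translate of the grid of mesh $1/p$, with a recorded jitter of relative size $\delta$. For processes that are $\alpha$-Hölder in quadratic mean, we determine the minimax risks for eigenfunctions and eigenvalues up to constants, jointly in $n$, $p$ and $\delta$. Translations alone square the discretization error of the eigenvalues. They do nothing for the eigenfunctions, even though the pooled times are uniform. Jitter does improve the eigenfunctions, with a phase transition at $\alpha=1/2$. Above this value, any positive jitter squares their limiting discretization error. At or below it, the gain vanishes with $\delta$.

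## 1. Introduction

Functional principal component analysis summarizes a sample of curves by the leading eigenfunctions and eigenvalues of their covariance operator. The curves are measured with noise at finitely many times, so the attainable accuracy depends on where these times lie. Two sampling schemes are well understood.

In the first, the $n$ curves share a regular grid of $p$ points. For processes that are $\alpha$-Hölder in quadratic mean, with $\alpha\le1$, Belhakem et al. (2025) showed that the minimax squared $\mathbb L^2$-risk for the first eigenfunction is of order $n^{-1}+p^{-2\alpha}$. Bourarach et al. (2026) extended this to all eigenfunctions and to Hölder kernels of any order. Holzmann and Wilk (2026) treated the supremum norm and proved that the eigenvalues also suffer the term $p^{-2\alpha}$.

In the second, all times are drawn independently. Under the smoothness conditions of that literature, the rate for a fixed eigenfunction is $n^{-1}+(np)^{-2\alpha/(2\alpha+1)}$ (Hall et al., 2006; Zhou et al., 2025; Yan and Yao, 2026). Cai and Yuan (2011) found the same contrast for the mean.

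The first scheme differs from the second in two ways: its times are equally spaced, and they are shared. Which of these causes the term $p^{-2\alpha}$? The known lower bounds use the sharing, since they hide a perturbation between the grid points. To separate the two effects, we let curve $i$ be observed at the times

$$t_{i,h}=\frac{h+U_i+\delta V_{i,h}}{p},\qquad U_i\in[0,1),\quad |V_{i,h}|\le\tfrac12 .$$

For example, $t$ may be age in a cohort with yearly visits. The phase $U_i$ is set by the age at entry, and $\delta V_{i,h}$ is the delay of a visit. If $U_i$ is uniform, the pooled times are uniform and no part of the interval is hidden. However, the covariance kernel is seen only on thin bands around the lines $s-t\in p^{-1}\mathbb Z$.

Incomplete observation of the kernel also occurs for functional fragments. There, a single band is seen, and identifiability is restored by analyticity or other structural conditions (Descary and Panaretos, 2019; Lin et al., 2021). The effect of irregular sampling on aliasing is classical for one stationary series (Shapiro and Silverman, 1960). We know of no minimax result for principal components under the scheme above.

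For uniform phases and jitter, and $0\le\delta\le1/4$, we prove that the minimax rate for an eigenvalue is $n^{-1}+p^{-4\alpha}$. For an eigenfunction it is

$$r_{n,p,\delta}=\frac1n+(np)^{-\frac{2\alpha}{2\alpha+1}}+\min\{p^{-2\alpha},\Delta\},\tag{1}$$

where $\Delta=+\infty$ if $\delta=0$, and otherwise

$$\Delta=\frac{p^{-1}+(\delta/p)^{2\alpha}}{n\delta^2}+p^{-4\alpha}J^2,\qquad J=\int_\delta^1y^{2\alpha-2}\,dy.\tag{2}$$

No other choice of the phases and delays does better. Thus equal spacing alone forces the term $p^{-2\alpha}$ for eigenfunctions, whereas for eigenvalues this term comes from sharing the grid. The integral $J$ stays bounded as $\delta\to0$ exactly when $\alpha>1/2$. This is the threshold in Young's (1936) theory of Stieltjes integration, which underlies both our upper and our lower bound.

**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2[0,1]$, and $\|\cdot\|_{\rm op}$ for the operator norm. We set $f\otimes f'=\langle f',\cdot\rangle f$ and $\operatorname{dist}(f,f')=\min_\pm\|f\pm f'\|$. The space of functions constant on each bin $[k/D,(k+1)/D)$ is $S_D$, and $\Pi_D$ is the orthogonal projection onto it. The distance from $y$ to $\mathbb Z$ is $|y|_{\mathbb T}$. Integrals in $dx$ are over $[-1/2,1/2]$. The positive constants $c$ and $C$, and those implied by $O$ and $\asymp$, depend only on $\sigma$ and on the quantities fixed in Section 3.1. They never depend on $n$, $p$, $\delta$ or the design.

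## 2. Functional PCA on staggered grids

### 2.1 Observation model

Let $Z_1,\dots,Z_n$ be independent copies of a centered continuous process $Z$ on $[0,1]$. Its covariance kernel is $K$ and its covariance operator is $\Gamma$, with eigenvalues $\mu_1\ge\mu_2\ge\dots$ and eigenfunctions $\eta_1,\eta_2,\dots$. Let $\delta\in[0,1/4]$. For each $h\in\mathbb Z$ such that $t_{i,h}\in[0,1]$, we observe

$$Y_{i,h}=Z_i(t_{i,h})+\varepsilon_{i,h}.$$

The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the curves, with $\sigma>0$ known. Each curve is measured between $p-1$ and $p+1$ times.

**Definition 1.** A *design* is any joint law of the variables $U_i$ and $V_{i,h}$. These variables are recorded, and are independent of the curves and errors. In the *uniform design* they are mutually independent and uniform on their ranges.

The common grid is the case $U_i=0$, $\delta=0$. If only the times are recorded, $(U,V)$ can be drawn from its conditional law given the times. Our results then still hold, with randomized estimators.

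### 2.2 Estimators of the eigenelements

Fix an index $d$, and let $n\ge2$ and $p\ge\max(3,d)$.

**Pilot.** We apply the histogram method of Belhakem et al. (2025) to the first $n_1=\lfloor n/2\rfloor$ curves, ignoring phases and jitter. For $s\in[k/p,(k+1)/p)$, let $\kappa(s)=\min\{\max(k,1),p-2\}$. The visit with this index is always observed. Set

$$\widetilde Y_i(s)=Y_{i,\kappa(s)},\qquad\widetilde\Gamma=\frac1{n_1}\sum_{i\le n_1}\widetilde Y_i\otimes\widetilde Y_i .$$

Let $\widetilde\mu_d$ and $\widetilde\eta_d\in S_p$ be the $d$-th eigenelements of $\widetilde\Gamma$.

**Action of $\Gamma$ on a histogram.** Let $f\in S_p$, extended by zero outside $[0,1)$. We drop the index $i$, and sums run over the observed visits. With $b(x)=\frac32(1-4x^2)$, define

$$a_h=\frac{b(V_h)f(t_h)}p,\qquad\bar a_h=\frac1p\int b(x)f\Big(\frac{h+U+\delta x}p\Big)dx,\qquad a_h'=\frac{12V_hf(t_h)}{p\delta}.$$

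The sum $\sum a_hY_h$ is a quadrature for the score $\langle f,Z\rangle$. The sum $\sum a'_hY_h$, defined for $\delta>0$, estimates the derivative of this quadrature with respect to the phase.

Let $\beta(y)=\frac12-y+\lfloor y\rfloor$ and $\beta_\delta(y)=\int\beta(y-\delta x)\,dx$. For a multiple $D$ of $p$, set

$$T_h=Y_h\sum_{h'\ne h}a_{h'}Y_{h'}+\bar a_h(Y_h^2-\sigma^2),\qquad A(s)=\frac Dp\sum_hT_h\mathbf 1_{\{\lfloor Dt_h\rfloor=\lfloor Ds\rfloor\}},$$

$$B(s)=\beta_\delta(ps-U)\,Y_{\kappa(s)}\sum_{h\ne\kappa(s)}a'_hY_h .$$

The function $A$ estimates $\Gamma f$ with a bias of order $p^{-\alpha}$, and $B$ estimates that bias. Using the remaining curves, we define

$$\widehat\mu(f)=\frac1{n-n_1}\sum_{i>n_1}\langle A_i,f\rangle,\qquad\widehat G(f)=\frac1{n-n_1}\sum_{i>n_1}(A_i-\Pi_DB_i).$$

Since $\langle A,f\rangle=p^{-1}\sum_hf(t_h)T_h$, the statistic $\widehat\mu(f)$ does not depend on $D$.

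**Final estimators.** With $^+$ denoting the Moore–Penrose inverse, let

$$\widehat\mu_d=\widehat\mu(\widetilde\eta_d),\qquad\check\eta_d=\widetilde\eta_d+(\widetilde\mu_dI-\widetilde\Gamma)^+\widehat G(\widetilde\eta_d),\qquad\widehat\eta_d=\check\eta_d/\|\check\eta_d\| .$$

These are the classical Rayleigh quotient and Newton refinement of an eigenvector (Chatelin, 1983). The correction $B$ is the part specific to our problem.

## 3. Minimax rates for the eigenelements

### 3.1 Smoothness class

Fix $\alpha\in(0,1]$, positive numbers $L,M,g$, and $C_1\ge3$. The class $\mathcal R_\alpha(L)$ of Belhakem et al. (2025) consists of the laws such that

$$E[\{Z(t)-Z(s)\}^2]\le L|t-s|^{2\alpha},\qquad s,t\in[0,1].\tag{3}$$

Let $\mathcal P$ be the set of centered laws in $\mathcal R_\alpha(L)$ for which

$$\sup_tK(t,t)\le M,\qquad\min_{j\ne d}|\mu_j-\mu_d|\ge g,\qquad E(X^4)\le C_1\{E(X^2)\}^2,$$

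the last inequality holding for every finite linear combination $X$ of values of $Z$. The lower bounds require this class to be nondegenerate.

**Assumption 1.** Some centered Gaussian process $Z^0$ of rank at least two satisfies these conditions with constants $L_0<L$, $M_0<M$ and $g_0>g$.

### 3.2 Lower bounds

**Theorem 1.** *Under Assumption 1, there is a constant $p_0$ such that, for all $n\ge1$, $p\ge p_0$, $\delta\in[0,1/4]$ and every design,*

$$\inf_{\widehat\eta}\sup_{\mathcal P}E\operatorname{dist}^2(\widehat\eta,\eta_d)\ge c\,r_{n,p,\delta},\qquad\inf_{\widehat\mu}\sup_{\mathcal P}E(\widehat\mu-\mu_d)^2\ge c\,(n^{-1}+p^{-4\alpha}).$$

The proof, in Appendix A, uses only small Gaussian perturbations of $Z^0$. The difficulty is therefore present near every such process.

The idea for $\delta=0$ is to rotate two standardized Gaussian scores by an angle $\theta(t)$ of period $1/p$. Along the grid of any one curve the angle is constant, so the law of the data is unchanged. Yet the eigenfunction moves by an amount proportional to $\theta$, and (3) allows $\theta$ to be of size $p^{-\alpha}$. This is the rotational indeterminacy of factor analysis (Anderson and Rubin, 1956), occurring separately at each phase.

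Jitter exposes the rotation. We conceal it again with independent oscillations at all scales between $\delta/p$ and $1/p$. Their contributions add up to $J$, as in the classical trigonometric counterexamples to Young's inequality.

### 3.3 Upper bounds

For $f\in S_p$ with values $f_0,\dots,f_{p-1}$, let $N(f)^2=p^{-1}\sum_{k=0}^{p-2}(f_{k+1}-f_k)^2$.

**Theorem 2.** *Consider the uniform design and a law in $\mathcal P$. For every $f\in S_p$ with $\|f\|=1$,*

$$E\{\widehat\mu(f)-\langle\Gamma f,f\rangle\}^2\le C(n^{-1}+p^{-4\alpha}).$$

*If $\delta>0$, then for every multiple $D$ of $p$,*

$$E\|\widehat G(f)-\Gamma f\|^2\le C\Big\{D^{-2\alpha}+\frac D{np}+\Delta+\frac{N(f)^2}{p^2}\Big\}.$$

The first two terms are the bias and variance of a histogram. The two parts of $\Delta$ are the variance of the correction and the bias that it leaves. The last term is negligible when $f=\widetilde\eta_d$.

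**Theorem 3.** *For every design and every law in $\mathcal P$,*

$$E\operatorname{dist}^2(\widetilde\eta_d,\eta_d)+E(\widetilde\mu_d-\mu_d)^2\le C(n^{-1}+p^{-2\alpha}).\tag{4}$$

*For the uniform design, $E(\widehat\mu_d-\mu_d)^2\le C(n^{-1}+p^{-4\alpha})$. If moreover $\delta>0$ and $D=p\lceil(np)^{1/(2\alpha+1)}/p\rceil$, then*

$$E\operatorname{dist}^2(\widehat\eta_d,\eta_d)\le C\big\{n^{-1}+(np)^{-2\alpha/(2\alpha+1)}+\Delta\big\}.$$

Both theorems are proved in Appendix B. Using $\widehat\eta_d$ when $\Delta<p^{-2\alpha}$, and $\widetilde\eta_d$ otherwise, gives our main result.

**Corollary 1.** *Suppose that Assumption 1 holds, $n\ge2$, $p\ge\max(p_0,3,d)$ and $\delta\in[0,1/4]$. For the uniform design, the minimax risks over $\mathcal P$ are of order $r_{n,p,\delta}$ for $\eta_d$ and $n^{-1}+p^{-4\alpha}$ for $\mu_d$. No design has smaller orders.*

### 3.4 Effect of the phases and of the jitter

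The table lists three cases. The lower bound for eigenvalues on the common grid is checked for our class in Section A.6.

| Design | Eigenfunction | Eigenvalue |
|---|---|---|
| Common grid | $n^{-1}+p^{-2\alpha}$ | $n^{-1}+p^{-2\alpha}$ |
| Uniform, $\delta=0$ | $n^{-1}+p^{-2\alpha}$ | $n^{-1}+p^{-4\alpha}$ |
| Uniform, $\delta=1/4$ | $n^{-1}+(np)^{-2\alpha/(2\alpha+1)}+p^{-4\alpha}$ | $n^{-1}+p^{-4\alpha}$ |

With staggered phases, eigenvalues reach the parametric rate as soon as $p\ge n^{1/(4\alpha)}$. This is the square root of the number of visits needed on a common grid. The estimator $\widehat\mu_d$ has no tuning parameter.

For eigenfunctions and $\delta>0$, the limit of the minimax risk as $n\to\infty$ is of order

$$\begin{cases}p^{-4\alpha},&\alpha>1/2,\\ \min\{p^{-1},\,p^{-2}\log^2(1/\delta)\},&\alpha=1/2,\\ \min\{p^{-2\alpha},\,p^{-4\alpha}\delta^{4\alpha-2}\},&\alpha<1/2.\end{cases}$$

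At $\delta=0$ it is $p^{-2\alpha}$, so the order jumps at $\delta=0$ if and only if $\alpha>1/2$.

At finite $n$, little jitter is needed. If $\alpha>1/2$ and $n\le p^{4\alpha+1}$, the rate of independent sampling is attained once $\delta\ge(np)^{-1/(4\alpha+2)}$.

The term $(\delta/p)^{2\alpha}$ in (2) matters only for $\alpha<1/2$. The local variation of the curve then acts as a second noise, which need not average out over the visits. For instance, this term determines the rate $p^{-11/21}$ when $\alpha=1/4$, $n\asymp p^{2/3}$ and $\delta=p^{-3/7}$.

Finally, these gains depend on how smoothness is defined. Let $\mathcal P'$ be defined like $\mathcal P$, with (3) replaced by $|K(s,t)-K(s',t)|\le L|s-s'|^\alpha$. The two conditions give the same rates on a common grid, but staggering separates them.

**Proposition 1.** *Suppose that Assumption 1 holds for $\mathcal P'$. For $n\ge2$, $p$ large enough, $\delta\in[0,1/4]$ and every design, the minimax risks over $\mathcal P'$ for $\eta_d$ and $\mu_d$ are both of order $n^{-1}+p^{-2\alpha}$.*

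The reason is that (3) also bounds the rectangular increments of $K$ by $L|s-s'|^\alpha|t-t'|^\alpha$. An $\alpha$-Hölder kernel only yields (3) with exponent $\alpha/2$. Product regularity of this kind was used for independent times by Cai and Yuan (2010).

## 4. Conclusion and perspectives

For principal components, the pooled distribution of the sampling times does not measure the quality of a design. Staggering the starting dates improves the eigenvalues. To improve the eigenfunctions, the intervals between visits must also vary, and (1) gives the exact return on that variation.

Several questions remain. Our eigenfunction estimator uses $\alpha$, both to choose $D$ and to decide whether to apply the correction, and we have not studied adaptation. The range $\alpha>1$ would require higher-order quadratures. We have also left aside large jitter, for which the observed bands overlap, and indices $d$ that grow with $n$.

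## Appendix A. Proof of Theorem 1

### A.1 Preliminary results

Let $\Gamma$ and $\Gamma'$ be positive compact operators, and suppose that $\Gamma$ has gap at least $g$ at index $d$. Lemmas 4.2 and 4.3 of Bosq (2000) give

$$\sup_j|\mu_j'-\mu_j|\le\|\Gamma'-\Gamma\|_{\rm op},\qquad\operatorname{dist}(\eta'_d,\eta_d)\le2\sqrt2\,g^{-1}\|\Gamma'-\Gamma\|_{\rm op}.\tag{5}$$

In this appendix, $\mu$ and $\eta$ are the $d$-th eigenelements of $Z^0$. Write

$$Z^0=\xi_1\varphi+\xi_2\psi+R.$$

Here $\varphi=\sqrt\mu\,\eta$, and $\xi_2\psi$ is another nonzero term of the Karhunen–Loève expansion. The variables $\xi_1,\xi_2$ are standard normal, and $\xi_1,\xi_2,R$ are independent. The eigenvalue equation shows that $\varphi$ and $\psi$ are $\alpha$-Hölder.

For a map $X$ from $[0,1]$ to a Hilbert space, let $|X|_\alpha$ be its supremum norm plus its $\alpha$-Hölder constant. This norm is submultiplicative under pointwise tensor products. A process is viewed as a map into $L^2(P)$.

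All our hypotheses have the form $Z^0+X$, where $(Z^0,X)$ is centered Gaussian and $|X|_\alpha\le C\gamma$. The small constant $\gamma$ is chosen last, and the constants $C$ do not depend on it. Such a process has a continuous version by Kolmogorov's criterion. Its covariance operator is within $C\gamma$ of that of $Z^0$. By Assumption 1 and (5), its law lies in $\mathcal P$ when $\gamma$ is small.

**Lemma 1.** *Let $\Gamma_\pm$ be the covariance operators of two hypotheses, with $d$-th eigenelements $\mu_\pm,\eta_\pm$. Let $\Theta=\Gamma_+-\Gamma_-$ and $Q=I-\eta\otimes\eta$. Then*

$$M\operatorname{dist}(\eta_+,\eta_-)\ge\|Q\Theta\eta\|-C\gamma\|\Theta\|_{\rm op},\qquad|\mu_+-\mu_-|\ge|\langle\Theta\eta,\eta\rangle|-C\gamma\|\Theta\|_{\rm op}.$$

*Proof.* Let $Q_-=I-\eta_-\otimes\eta_-$. For either choice of sign,

$$Q_-\Theta\eta_-=Q_-(\Gamma_+-\mu_+I)(\eta_-\pm\eta_+),$$

and $\|\Gamma_+-\mu_+I\|_{\rm op}\le M$. We also have $\langle\Theta\eta_-,\eta_+\rangle=(\mu_+-\mu_-)\langle\eta_-,\eta_+\rangle$. By (5), we can orient $\eta_\pm$ so that $\|\eta_\pm-\eta\|\le C\gamma$. Replacing $\eta_\pm$ by $\eta$ in the two left-hand sides gives the result. ∎

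We use two testing bounds (Tsybakov, 2009, Theorems 2.2 and 2.5). The minimax squared risk is at least $c\tau^2$ in each of the following cases:

- two hypotheses have parameters at distance at least $\tau$, and the Kullback divergence between the laws of their data is bounded by a constant;
- $k+1\ge3$ hypotheses have parameters at pairwise distances at least $\tau$, and all divergences are at most $(\log k)/10$.

Divergences are computed conditionally on the design, so they add over the curves. By convexity, for any coupling of two processes $Z_+$ and $Z_-$, one curve contributes at most

$$\frac1{2\sigma^2}\sum_hE\{Z_+(t_h)-Z_-(t_h)\}^2.\tag{6}$$

Finally, let $\Psi$ be bounded and $1$-periodic. Replacing $F$ by $\Pi_pF$ shows that

$$\Big|\int_0^1F(t)\Psi(pt)\,dt-\int_0^1F\int_0^1\Psi\Big|\le|F|_\alpha\|\Psi\|_\infty\,p^{-\alpha}.\tag{7}$$

Since $\min(u,v+w)\le\min(u,v)+\min(u,w)$ for nonnegative numbers, we can treat the terms of the rates one at a time.

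### A.2 The two standard terms

**The term $n^{-1}$.** Take $Z_\pm=Z^0\pm\tau\xi_1(\varphi+\psi)$ with $\tau=\gamma n^{-1/2}$. The coefficients of $(\varphi,\psi)$ form a Gaussian vector with covariance $I_2+O(\tau)$, so the divergence is at most $Cn\tau^2$. Moreover $\|\Theta\|_{\rm op}\le C\tau$ and $\Theta\eta=2\tau\sqrt\mu(2\varphi+\psi)$. Lemma 1 gives the lower bound $c/n$ for both eigenelements.

**The term $(np)^{-2\alpha/(2\alpha+1)}$.** Let $N=\max\{8,\lceil(np)^{1/(2\alpha+1)}\rceil\}$. For $0\le j<N$, choose an angle $\vartheta_j$ such that

$$w_j(t)=\{\cos\vartheta_j\sin(\pi Nt)+\sin\vartheta_j\sin(2\pi Nt)\}\mathbf 1_{[j/N,(j+1)/N]}(t)$$

is orthogonal to $\eta$. Then $\|w_j\|^2=1/(2N)$. For $\omega\in\{0,1\}^N$, let $W_\omega=\gamma N^{-\alpha}\sum_j\omega_jw_j$ and $Z_\omega=Z^0+\xi_1W_\omega$. We have $|W_\omega|_\alpha\le C\gamma$.

For two such hypotheses, $\Theta=W\otimes W'+W'\otimes W$, where $W=W_\omega-W_{\omega'}$ and $W'=\varphi+(W_\omega+W_{\omega'})/2$. Hence $Q\Theta\eta=\sqrt\mu\,W$ and $\|\Theta\|_{\rm op}\le C\|W\|$. By Lemma 1, their eigenfunctions are at distance at least $c\|W\|$.

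The Varshamov–Gilbert bound provides at least $1+2^{N/8}$ vectors $\omega$ at pairwise Hamming distance at least $N/8$. For these, $\|W\|\ge\gamma N^{-\alpha}/4$. By (6), all divergences are at most $C\gamma^2npN^{-2\alpha}\le C\gamma^2N$. The second testing bound gives $cN^{-2\alpha}$.

### A.3 A periodic rotation of the scores

Let $\theta(t)=\tau\cos(2\pi pt)$ with $0<\tau\le\gamma p^{-\alpha}$, so that $|\theta|_\alpha\le C\gamma$. Set

$$Z^\theta_\pm=Z^0\pm\theta\,(\xi_1\psi-\xi_2\varphi),\qquad\Lambda(s,t)=\psi(s)\varphi(t)-\varphi(s)\psi(t).$$

The covariance kernels of $Z_+^\theta$ and $Z_-^\theta$ differ by exactly $2\{\theta(s)-\theta(t)\}\Lambda(s,t)$.

**Lemma 2.** *Let $\chi$ be continuous, even and $1$-periodic, with $0\le\chi\le1$ and $\chi=0$ on $[3/8,5/8]$. Let $\Theta_\chi$ be the operator with kernel*

$$2\{\theta(s)-\theta(t)\}\,\Lambda(s,t)\,\{1-\chi(p(s-t))\}.$$

*For $p\ge p_0$, and uniformly in $\chi$, we have $\|\Theta_\chi\|_{\rm op}\le C\tau$ and $\|Q\Theta_\chi\eta\|\ge c\tau$.*

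*Proof.* The kernel is bounded by $C\tau$, which gives the first claim. Since $\chi$ is even,

$$\int_0^1(\cos2\pi u-\cos2\pi y)\{1-\chi(u-y)\}\,dy=c_\chi\cos2\pi u,$$

where $c_\chi=\int_0^1(1-\cos2\pi y)\{1-\chi(y)\}\,dy\ge1/4$. Also $\int_0^1\Lambda(s,t)\eta(t)\,dt=\sqrt\mu\,\psi(s)$. By (7), uniformly in $s$,

$$\Theta_\chi\eta(s)=2\tau c_\chi\sqrt\mu\,\psi(s)\cos(2\pi ps)+O(\tau p^{-\alpha}).$$

By (7) again, $\psi\cos(2\pi p\,\cdot)$ has squared norm $\|\psi\|^2/2+O(p^{-\alpha})$, and its scalar product with $\eta$ is $O(p^{-\alpha})$. ∎

If $\delta=0$, then $\theta$ is constant on the grid of each curve. The two Gaussian processes $Z^\theta_\pm$ therefore give the same law to the data. Lemmas 1 and 2, with $\chi=0$ and $\tau=\gamma p^{-\alpha}$, yield the lower bound $cp^{-2\alpha}$. In the next two sections, $\delta>0$.

### A.4 The first term of $\Delta$

Put $\xi=\xi_1+\mathrm i\xi_2$ and $\Phi=\varphi-\mathrm i\psi$, so that $Z^\theta_\pm=R+\operatorname{Re}\{\xi(1\pm\mathrm i\theta)\Phi\}$. For $0\le j<\lceil1/\delta\rceil$, let $u_j=j/\lceil1/\delta\rceil$ and

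$$\varrho_j(y)=\frac{\cos2\pi y-\cos2\pi u_j}\delta\,\min\Big\{1,\Big(2-\frac{|y-u_j|_{\mathbb T}}\delta\Big)_+\Big\}.$$

These functions are bounded by $C$ and are $(C/\delta)$-Lipschitz. At most $C$ of them are nonzero at any point. Let the $\xi^{(j)}$ be independent copies of $\xi$, independent of $Z^0$, and set

$$X(t)=\lambda\sum_j\varrho_j(pt)\operatorname{Re}\{\xi^{(j)}\Phi(t)\},\qquad\lambda=\gamma(\delta/p)^\alpha.$$

Then $|X|_\alpha\le C\gamma$. The hypotheses $Z_\pm=Z_\pm^\theta+X$ have $\Theta=\Theta_0$, so their eigenfunctions are at distance at least $c\tau$.

Fix the design of one curve. Choose $j$ with $|U-u_j|_{\mathbb T}\le\delta/2$, and put $\theta_0=\tau\cos2\pi u_j$. Every visit satisfies $|pt_h-u_j|_{\mathbb T}\le\delta$, so

$$\theta(t_h)-\theta_0=\tau\delta\,\varrho_j(pt_h).$$

In the complex expression of $Z_-$, replace $\xi$ by $\xi(1+\mathrm i\theta_0)/(1-\mathrm i\theta_0)$. The factor has modulus one, so the law of $Z_-$ is unchanged. For this coupling,

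$$Z_+(t_h)-Z_-(t_h)=\tau\delta\,\varrho_j(pt_h)\operatorname{Re}\{\xi'\Phi(t_h)\},\qquad\xi'=\frac{2\mathrm i\xi}{1-\mathrm i\theta_0}.$$

We bound the divergence for this curve in two ways. By (6), it is at most $Cp\tau^2\delta^2$. Moreover, the observations of $Z_+$ are obtained from those of $Z_-$ by adding $(\tau\delta/\lambda)\xi'$ to $\xi^{(j)}$. By data processing, the divergence is therefore also at most $\frac12(\tau\delta/\lambda)^2E|\xi'|^2\le4(\tau\delta/\lambda)^2$.

The total divergence is thus bounded by a constant when

$$\tau^2=\gamma^2\min\Big\{p^{-2\alpha},\ \frac{p^{-1}+(\delta/p)^{2\alpha}}{n\delta^2}\Big\}.$$

The first testing bound gives $c\tau^2$.

### A.5 The second term of $\Delta$

Fix a smooth even function $\chi_*$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-3/2,3/2)$. For $\ell\le1/4$, let $\chi_\ell$ be the $1$-periodic function equal to $\chi_*(\cdot/\ell)$ on $[-1/2,1/2]$.

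If $\alpha\le1/2$, let $\ell$ range over the powers of $1/2$ in $[\delta,1/4]$. If $\alpha>1/2$, use only $\ell=1/4$. Set

$$\Sigma=\sum_\ell\ell^{2\alpha-1},\qquad\chi=\Sigma^{-1}\sum_\ell\ell^{2\alpha-1}\chi_\ell .$$

Then $\Sigma\ge cJ$. The function $\chi$ satisfies the conditions of Lemma 2 and equals $1$ on $[-\delta,\delta]$.

**Lemma 3.** *There are maps $F_1,F_2$ from $[0,1]$ to a real Hilbert space, with $|F_1|_\alpha+|F_2|_\alpha\le Cp^\alpha\Sigma^{-1/2}$, such that*

$$\langle F_1(s),F_2(t)\rangle=(\cos2\pi ps-\cos2\pi pt)\,\chi(p(s-t))\,\Lambda(s,t).\tag{8}$$

*Proof.* Over one period, the function $(1-e^{-2\pi\mathrm iu})\chi_\ell(u)$ has $L^1$-norm at most $C\ell^2$. Its fourth derivative has $L^1$-norm at most $C\ell^{-2}$. Its $k$-th Fourier coefficient is therefore bounded by $C\ell^2(1+\ell|k|)^{-4}$.

Let $(\nu_k)_{k\in\mathbb Z}$ be the Fourier coefficients of $(1-e^{-2\pi\mathrm iu})\chi(u)$. For every $y>0$,

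$$\sum_k|\nu_k|\min\{1,(1+|k|)^2y^2\}\le\frac C\Sigma\sum_\ell\ell^{2\alpha}\min\Big(1,\frac{y^2}{\ell^2}\Big)\le\frac{Cy^{2\alpha}}\Sigma.\tag{9}$$

For $\alpha\le1/2$, the last step sums two geometric series. For $\alpha>1/2$, there is a single term.

In the complex space $\ell^2(\mathbb Z)$, viewed as a real Hilbert space, define

$$F_1^\circ(s)=\big(\nu_k|\nu_k|^{-1/2}e^{2\pi\mathrm i(k+1)ps}\big)_k,\qquad F_2^\circ(t)=\big(|\nu_k|^{1/2}e^{2\pi\mathrm ikpt}\big)_k,$$

omitting the indices with $\nu_k=0$. Their scalar product is $(\cos2\pi ps-\cos2\pi pt)\chi(p(s-t))$. Applying (9) with $y=1$ and with $y=p|s-s'|$ gives $|F_j^\circ|_\alpha\le Cp^\alpha\Sigma^{-1/2}$. Take $F_1=F_1^\circ\otimes(\psi,-\varphi)$ and $F_2=F_2^\circ\otimes(\varphi,\psi)$. ∎

Let $\tau=\gamma^2\min(p^{-\alpha},\Sigma p^{-2\alpha})$. Let $X_\pm$ be centered Gaussian processes, independent of $Z^0$, with covariance kernels

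$$\frac\tau2\big\langle(F_1\mp F_2)(s),(F_1\mp F_2)(t)\big\rangle .$$

By Lemma 3, $|X_\pm|_\alpha\le C\gamma$. The kernel (8) is symmetric, so the kernels of $X_+$ and $X_-$ differ by $-2\tau$ times (8). The hypotheses $Z_\pm=Z^\theta_\pm+X_\pm$ therefore have $\Theta=\Theta_\chi$.

The kernel of $\Theta_\chi$ vanishes when $|p(s-t)|_{\mathbb T}\le\delta$, which holds for any two visits of the same curve. Hence the data have the same law under both hypotheses. Lemmas 1 and 2 give the lower bound $c\min(p^{-2\alpha},p^{-4\alpha}J^2)$. This completes the proof for eigenfunctions.

### A.6 Eigenvalues

Write $1-\chi_{1/4}(u)=\sum_{k\ge0}\nu'_k\cos2\pi ku$. Then $\nu_0'\ge1/4$ and $\sum_kk^2|\nu'_k|<\infty$. Let $X_\pm$ be centered Gaussian processes, independent of $Z^0$, with the positive semidefinite kernels

$$\tau\,(\varphi+\psi)(s)\,(\varphi+\psi)(t)\sum_{k\ge0}(\pm\nu_k')_+\cos\{2\pi kp(s-t)\}.\tag{10}$$

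We have $|X_\pm|_\alpha\le C\tau^{1/2}p^\alpha$, so we may take $\tau=\gamma^2p^{-2\alpha}$. For $Z_\pm=Z^0+X_\pm$, the kernel of $\Theta$ is

$$\tau\,(\varphi+\psi)(s)\,(\varphi+\psi)(t)\,\{1-\chi_{1/4}(p(s-t))\}.$$

It vanishes at all observed pairs, for every $\delta\le1/4$. We have $\|\Theta\|_{\rm op}\le C\tau$ and, by (7),

$$\Theta\eta=\tau\nu_0'\sqrt\mu\,(\varphi+\psi)+O(\tau p^{-\alpha}).\tag{11}$$

For $p\ge p_0$, Lemma 1 gives $|\mu_+-\mu_-|\ge c\tau$. This yields the term $p^{-4\alpha}$ and proves Theorem 1. ∎

On the common grid, one can instead take $Z^0\pm\tau\xi_1\varphi\sin^2(\pi p\,\cdot)$ with $\tau=\gamma p^{-\alpha}$. These processes agree on the grid, and $\langle\Theta\eta,\eta\rangle=2\tau\mu+O(\tau p^{-\alpha})$. This recovers, within $\mathcal P$, the bound $cp^{-2\alpha}$ of Holzmann and Wilk (2026).

## Appendix B. Proof of Theorems 2 and 3

### B.1 Preliminary result

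Let $H$ be the closed span of the variables $Z(t)$ in $L^2(P)$. We write $z(t)$ for $Z(t)$ viewed as an element of $H$. Then

$$K(s,t)=\langle z(s),z(t)\rangle_H,\qquad\|z(t)\|_H\le\sqrt M,\qquad\|z(t)-z(s)\|_H\le\sqrt L\,|t-s|^\alpha .$$

The fourth-moment condition extends to $H$ by Fatou's lemma. The next lemma is Young's argument, stopped at scale $\delta$.

**Lemma 4.** *Let $0<\delta\le1/4$, and let $w:[-\delta/2,1+\delta/2]\to H$ be piecewise continuous. Assume that $\|w(y)-w(y')\|_H$ is at most $\omega$ for all $y,y'$, and at most $\omega|y-y'|^\alpha$ for $y,y'\in(0,1)$. Set $q(u)=\int b(x)w(u+\delta x)\,dx$.*

*(a) We have $q'(u)=12\delta^{-1}\int x\,w(u+\delta x)\,dx$. Its norm is at most $3\omega/\delta$ on $[0,1]$, and at most $3\omega\delta^{\alpha-1}$ on $[\delta/2,1-\delta/2]$.*

*(b) If $\zeta:[0,1]\to H$ has $\alpha$-Hölder constant $\lambda$, then for every real $y$,*

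$$\Big|\int_0^1\beta_\delta(y-u)\langle\zeta(u),q'(u)\rangle_H\,du\Big|\le C\omega\{\|\zeta(0)\|_H+\lambda J\}.$$

*Proof.* The formula for $q'$ holds because $b(\pm1/2)=0$ and $b'(x)=-12x$. Subtracting $w(u)$ inside the integral gives the two bounds in (a).

For (b), the function $\beta_\delta(y-\cdot)$ is bounded by $1/2$ and has variation at most $2$ on $[0,1]$. After integrating by parts, it suffices to bound $\int_I\langle\zeta,q'\rangle_H$ for every interval $I\subset[0,1]$. By (a), the part of $I$ outside $[\delta/2,1-\delta/2]$ contributes at most $3\omega\{\|\zeta(0)\|_H+\lambda\}$. We may therefore assume that $I\subset[\delta/2,1-\delta/2]$, where $q$ has $\alpha$-Hölder constant at most $\omega$.

Divide $I$ into $2^j$ equal intervals $[u_k,u_{k+1}]$, and let $\Xi_j=\sum_k\langle\zeta(u_k),q(u_{k+1})-q(u_k)\rangle_H$. Halving an interval changes its term by the scalar product of an increment of $\zeta$ and an increment of $q$. Hence

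$$|\Xi_0|\le\omega\{\|\zeta(0)\|_H+\lambda\},\qquad|\Xi_{j+1}-\Xi_j|\le\lambda\omega\,2^{j(1-2\alpha)}.$$

Let $j_*$ be the least integer with $2^{-j_*}\le\delta$. By (a), the integral differs from $\Xi_{j_*}$ by at most $3\lambda\omega\delta^{2\alpha-1}$. The claim follows because $1+\delta^{2\alpha-1}+\sum_{j<j_*}2^{j(1-2\alpha)}\le CJ$. ∎

### B.2 Proof of Theorem 2

Extend $fz$ by zero outside $[0,1)$, and put $f_k=0$ for $k\notin\{0,\dots,p-1\}$. Let $f^*_h=\max_{|k-h|\le1}|f_k|$. Then $|f(t_h)|\le f_h^*$, and both $\sum_hf^*_h$ and $\sum_h(f_h^*)^2$ are at most $3p$. Define

$$v_h(y)=\frac1p(fz)\Big(\frac{h+y}p\Big),\qquad m_h(u)=\int b(x)v_h(u+\delta x)\,dx,$$

$$v=\sum_{h\in\mathbb Z}v_h,\qquad m=\sum_{h\in\mathbb Z}m_h,\qquad\bar m(y)=\int m(y-\delta x)\,dx.$$

The functions $v$, $m$ and $\bar m$ are $1$-periodic. They have the same mean $\bar v=\int_0^1fz$, which satisfies

$$\Gamma f(s)=\langle z(s),\bar v\rangle_H,\qquad\langle\Gamma f,f\rangle=\|\bar v\|_H^2 .$$

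On $[0,1)$ we have $v(y)=p^{-1}\sum_kf_k\,z((k+y)/p)$, whose $\alpha$-Hölder constant is at most $\sqrt Lp^{-\alpha}$. By periodicity, $v$ satisfies the hypothesis of Lemma 4 with $\omega=\sqrt Lp^{-\alpha}$. Moreover $v$ and $\bar m$ stay within $\sqrt Lp^{-\alpha}$ of $\bar v$.

**Step 1: mean and variance of $A$.** Condition on $U=u$ and $V_h=x$, and write $s=t_h$. The other jitters are independent of these variables, so the conditional mean of $T_h$ is

$$\langle z(s),m(u)\rangle_H-\langle z(s),m_h(u)-\bar a_hz(s)\rangle_H .$$

The vector $m_h(u)-\bar a_hz(s)$ is an average of $p^{-1}f(t)\{z(t)-z(s)\}$ over points with $|t-s|\le\delta/p$. The second term is therefore $O(p^{-1-\alpha}f^*_{\lfloor ps\rfloor})$.

For fixed $x$, the map $(h,u)\mapsto(h+u+\delta x)/p$ covers the real line once, and $m(u)=m(ps-\delta x)$. Changing variables gives

$$EA=\Pi_D(G+\rho),\qquad G(s)=\langle z(s),\bar m(ps)\rangle_H,\qquad\|\rho\|\le Cp^{-1-\alpha}\le Cp^{-2\alpha}.\tag{12}$$

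Given the design, each $Y_h$ has fourth moment at most $C$. Also $\sum_h|a_h|\le C$ and $|\bar a_h|\le C$. Hence the conditional second moment of $T_h$ is at most $C$. Each bin contains at most two visits, so

$$E\|A\|^2\le\frac{2D}{p^2}\,E\sum_hT_h^2\le\frac{CD}p.\tag{13}$$

**Step 2: the quadratic form.** Taking $D=p$ in (13) shows that $\widehat\mu(f)$ has variance at most $C/n$. By (12), its mean is $\langle G,f\rangle+O(p^{-2\alpha})$. Furthermore,

$$\langle G,f\rangle=\int_0^1\langle v,\bar m\rangle_H=\|\bar v\|_H^2+\int_0^1\langle v-\bar v,\bar m-\bar v\rangle_H=\langle\Gamma f,f\rangle+O(p^{-2\alpha}).$$

This proves the first assertion, including the case $\delta=0$.

**Step 3: mean of $B$.** Now let $\delta>0$. Fix $s$, and put $k=\kappa(s)$ and $\zeta_k(u)=\int z((k+u+\delta x)/p)\,dx$. The formula in Lemma 4(a) gives $E\{a'_hz(t_h)\mid U=u\}=m_h'(u)$. Therefore

$$EB(s)=\int_0^1\beta_\delta(ps-u)\langle\zeta_k(u),m'(u)-m_k'(u)\rangle_H\,du .\tag{14}$$

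Integration by parts shows that $\int_0^1\beta(y-u)m'(u)\,du=m(y)-\bar v$. Averaging this identity over $y=ps-\delta x$ gives

$$\int_0^1\beta_\delta(ps-u)\langle z(s),m'(u)\rangle_H\,du=G(s)-\Gamma f(s).\tag{15}$$

The difference between (14) and (15) has two parts.

The first involves $\langle\zeta_k-z(s),m'\rangle_H$. The map $\zeta_k-z(s)$ has supremum norm and Hölder constant at most $Cp^{-\alpha}$. By Lemma 4(b) with $w=v$, this part is $O(p^{-2\alpha}J)$.

The second involves $\langle\zeta_k,m_k'\rangle_H$. Since $1\le k\le p-2$, the function $v_k$ satisfies the hypothesis of Lemma 4 with

$$\omega_k=Cp^{-1}\big(p^{-\alpha}|f_k|+|f_{k+1}-f_k|+|f_k-f_{k-1}|\big).$$

This part is thus bounded by $C\omega_k(1+p^{-\alpha}J)$. As a function of $s$, it has $\mathbb L^2$-norm at most $Cp^{-1}\{p^{-\alpha}+N(f)\}(1+p^{-\alpha}J)$.

Since $N(f)\le2$, $\alpha\le1$ and $J\ge3/4$, we obtain

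$$\|EB-(G-\Gamma f)\|\le C\{p^{-2\alpha}J+N(f)/p\}.\tag{16}$$

**Step 4: variance of $B$.** Condition on $U=u$, and let $\|\cdot\|_4$ be the conditional $L^4$-norm. Given $Z$, the terms of $W=\sum_{h\ne k}a_h'Y_h$ are independent, an unobserved visit contributing zero. The sum of their means is the random variable $m'(u)-m_k'(u)\in H$.

Let $X_h$ denote these terms centered given $Z$. Expanding the fourth power shows that $E(\sum X_h)^4\le3E(\sum X_h^2)^2$. Minkowski's inequality then gives

$$\Big\|\sum_hX_h\Big\|_4^2\le\sqrt3\sum_h\|X_h\|_4^2\le\frac C{p^2\delta^2}\sum_h(f_h^*)^2\le\frac C{p\delta^2}.$$

Likewise $\|m_k'(u)\|_H^2\le C(f_k^*)^2/(p\delta)^2\le C/(p\delta^2)$. By the moment condition,

$$\|W\|_4^2\le C\{(p\delta^2)^{-1}+\|m'(u)\|_H^2\}.$$

Apply the Cauchy–Schwarz inequality to $Y_k^2W^2$, integrate in $u$, and use Lemma 4(a). This yields

$$EB(s)^2\le\frac C{\delta^2}\big\{p^{-1}+(\delta/p)^{2\alpha}+\delta p^{-2\alpha}\big\}.\tag{17}$$

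The last term can be dropped. It is at most $p^{-1}$ if $\alpha\ge1/2$, and at most $(\delta/p)^{2\alpha}$ otherwise.

**Step 5: conclusion.** The function $\Gamma f$ has $\alpha$-Hölder constant at most $\sqrt{LM}$, so $\|\Pi_D\Gamma f-\Gamma f\|\le CD^{-\alpha}$. By (12) and (16),

$$\|E\widehat G(f)-\Gamma f\|\le C\{D^{-\alpha}+p^{-2\alpha}J+N(f)/p\}.$$

The curves are independent, so the variance of $\widehat G(f)$ is at most $Cn^{-1}(E\|A\|^2+E\|B\|^2)$. Inserting (13) and (17) proves the theorem. ∎

### B.3 Proof of Theorem 3

**Pilot.** Condition on the design. We have $|t_{i,\kappa(s)}-s|\le3/p$, and $K$ is $\alpha$-Hölder in each variable. The mean of $\widetilde\Gamma$ therefore has kernel

$$K(s,t)+O(p^{-\alpha})+\sigma^2\mathbf 1_{\{\kappa(s)=\kappa(t)\}}.$$

The last term defines an operator of norm at most $3\sigma^2/p$. The variance of $\widetilde\Gamma$ in Hilbert–Schmidt norm is at most $n_1^{-2}\sum_iE\|\widetilde Y_i\|^4\le C/n$.

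Thus $\mathcal E=\|\widetilde\Gamma-\Gamma\|_{\rm op}$ is at most $Cp^{-\alpha}+\mathcal E'$, where $E\mathcal E'^2\le C/n$. Together with (5), this proves (4). Since $\min(y^4,1)\le y^2$, it also gives

$$E\min(\mathcal E^4,1)\le C(n^{-1}+p^{-4\alpha}).\tag{18}$$

Choose the sign of $\eta_d$ so that $e=\widetilde\eta_d-\eta_d$ satisfies $\|e\|\le C\min(\mathcal E,1)$. Below, Theorem 2 is applied conditionally on the first $n_1$ curves.

**Eigenvalue.** We have $\langle\Gamma\widetilde\eta_d,\widetilde\eta_d\rangle-\mu_d=\langle(\Gamma-\mu_dI)e,e\rangle$, whose absolute value is at most $M\|e\|^2$. Theorem 2 and (18) give the claim.

**Eigenfunction.** Let $\widetilde R=(\widetilde\mu_dI-\widetilde\Gamma)^+$. Its range is orthogonal to $\widetilde\eta_d$, so $\|\check\eta_d\|\ge1$. Suppose first that $\mathcal E\le g/4$. By (5), $\widetilde\mu_d$ is then simple and $\|\widetilde R\|_{\rm op}\le2/g$. Since $\widetilde R\widetilde\eta_d=0$ and $(\Gamma-\mu_dI)\eta_d=0$,

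$$\widetilde R\Gamma\widetilde\eta_d=\widetilde R(\Gamma-\mu_dI)e=\widetilde R(\widetilde\Gamma-\widetilde\mu_dI)e+O(\mathcal E^2)=-e+\langle e,\widetilde\eta_d\rangle\widetilde\eta_d+O(\mathcal E^2).$$

Here $\langle e,\widetilde\eta_d\rangle=\|e\|^2/2$. It follows that

$$\|\check\eta_d-\eta_d\|\le C\mathcal E^2+C\|\widehat G(\widetilde\eta_d)-\Gamma\widetilde\eta_d\|.$$

Normalization at most doubles this error. If $\mathcal E>g/4$, the squared loss is at most $2\le C\min(\mathcal E^4,1)$.

It remains to control $N(\widetilde\eta_d)$. The function $\eta_d=\Gamma\eta_d/\mu_d$ has $\alpha$-Hölder constant at most $\sqrt{LM}/g$. Hence

$$N(\widetilde\eta_d)\le N(\Pi_p\eta_d)+2\|e\|\le C(p^{-\alpha}+\mathcal E),$$

and $EN(\widetilde\eta_d)^2/p^2\le C(n^{-1}+p^{-4\alpha})$. Our choice of $D$ gives $D^{-2\alpha}+D/(np)\le n^{-1}+2(np)^{-2\alpha/(2\alpha+1)}$. Theorem 2, (18) and the inequality $p^{-4\alpha}\le C\Delta$ complete the proof. ∎

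## Appendix C. Proof of Proposition 1

The proof of (4) uses (3) only through the Hölder continuity of $K$. It therefore gives the upper bounds over $\mathcal P'$.

For the lower bounds, $\varphi$ and $\psi$ are still $\alpha$-Hölder. Lemma 1 remains valid for any two laws in $\mathcal P'$ whose operators are within $C\gamma$ of that of $Z^0$. The first pair of Section A.2 changes the kernel by $O(\gamma)$ in Hölder norm, and gives the term $n^{-1}$.

The kernels (10) have $\alpha$-Hölder norm at most $C\tau p^\alpha$. The pair $Z^0+X_\pm$ of Section A.6 therefore lies in $\mathcal P'$ for the larger value $\tau=\gamma p^{-\alpha}$. The two hypotheses still give the same law to the data. By (11) and Lemma 1, both their eigenfunctions and their eigenvalues are at distance at least $c\tau$ for $p$ large enough. This gives the term $p^{-2\alpha}$ in both risks. ∎
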